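\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}_{r,\kappa}}
\newcommand{\Xs}{X_\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Uniform non-convex matrix sensing:\\ The quadratic rank barrier is real}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard non-convex method for recovering a positive semidefinite $d\times d$ matrix of rank $r$ and condition number $\kappa$ is a spectral initialization followed by gradient descent on a factor. St\"oger and Zhu proved that $O(\kappa^2rd)$ Gaussian measurements suffice for a matrix fixed in advance. Nuclear norm minimization does more: one draw of $O(rd)$ measurements recovers all such matrices. We determine what this uniform guarantee costs the non-convex method. For $1\ll r\ll d$ it has a sharp phase transition at $m=4\kappa^2r^2d$ Gaussian measurements. Above the threshold, gradient descent converges linearly for every matrix. Below it there is a matrix that gradient descent never approaches, although the landscape is benign. The obstruction is topological and applies to every continuous, rotation-equivariant method of refining the factor. Better measurements do not remove it: every operator that is a near isometry on rank-two matrices needs $\Omega(\min\{\kappa^2r^2d,d^2\})$ of them. Neither does any fixed number $k$ of projected gradient steps in the initialization, for which we show that the threshold has order $rd(\kappa^2r)^{1/k}$.
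\end{abstract}

\section{Introduction}

In matrix sensing one observes $y=\A(\Xs)\in\R^m$, where $\A$ is a known linear operator and $\Xs$ is an unknown $d\times d$ matrix of rank $r$. If $\A$ is Gaussian and $m\gtrsim rd$, nuclear norm minimization recovers $\Xs$ \cite{RFP,CP}. This guarantee is \emph{uniform}: with high probability, the same operator works for all matrices of rank $r$. Uniformity matters whenever a measurement device is built once and the signal may depend on it.

A cheaper approach writes the unknown matrix as a product of thin factors, initializes them from the leading eigenvectors of $\A^*(y)$, and runs a local search. The classical guarantees for such two-stage methods are also uniform, but they need $m\gtrsim\kappa^2r^2d$, where $\kappa$ is the condition number of $\Xs$ \cite{Tu,TMC}. This led to the question of whether the extra factors belong to the algorithm or only to its analysis \cite{CLC}.

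St\"oger and Zhu \cite{SZ} removed one factor of $r$. They first showed that the uniform concentration bound behind the older proofs cannot be improved. They then avoided that bound by a decoupling argument and proved recovery from $m\gtrsim\kappa^2rd$ measurements. They left open whether $\kappa^2$ is needed. The same sample size has since been reached for Riemannian gradient descent \cite{CWX}, scaled gradient descent \cite{LH} and Riemannian Gauss--Newton \cite{WCXY}. All of these theorems require $\Xs$ to be independent of $\A$. They do not say whether a two-stage method can match the guarantee of the convex program.

We prove that it cannot. For uniform recovery both $r^2$ and $\kappa^2$ are necessary, and for Gaussian measurements the exact threshold is $4\kappa^2r^2d$. In particular, at the sample size of \cite{SZ} and for large $r$, each fixed matrix is recovered with high probability, and yet with high probability some matrix is never recovered.

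An inaccurate initialization does not by itself imply failure. As soon as $m\gtrsim rd$, the loss has no spurious local minima \cite{BNS}, and gradient descent converges from almost every starting point \cite{Lee}. We therefore have to show that the initialization lies \emph{exactly} in an exceptional set. We do this with a closed loop of ground truths along which the range of $\Xs$ reverses its orientation and the range of the initialization does not. The argument never looks at the dynamics, so it covers many algorithms at once.

\paragraph{Organization of the paper:}
The rest of this section gives the setting and three theorems. Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:ideas} explains the obstruction. The first two theorems are proved in Section~\ref{sec:proof} and the third in Appendix~\ref{app:k}. Section~\ref{sec:disc} lists open questions.

\paragraph{Notation:}
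The space $\Sym^d$ of symmetric matrices carries the trace inner product. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The norm
\[
\|N\|_{(s)}=\max\{\ip{N,Z}: Z\in\Sym^d,\ \operatorname{rank}Z\le s,\ \|Z\|_F\le1\}
\]
is the Euclidean norm of the $s$ largest singular values of $N$. By $\T_s(D)$ we denote any positive semidefinite matrix of rank at most $s$ nearest to $D$ in Frobenius norm. Projectors are orthogonal. Constants $C,c>0$ may change from line to line.

\subsection{Problem formulation}

After rescaling, the ground truths of interest form the compact set
\[
\X=\{X\in\Sym^d:\ \operatorname{rank}X=r,\ \text{all nonzero eigenvalues lie in }[1,\kappa]\}.
\]
An operator $\A:\Sym^d\to\R^m$ is \emph{Gaussian} if $\A(X)_i=m^{-1/2}\ip{A_i,X}$ for independent GOE matrices $A_i$, with variance $1$ on the diagonal and $1/2$ off it. Each $A_i$ is then a standard Gaussian vector in $\Sym^d$. This is the model of \cite{SZ}.

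The two-stage method forms the \emph{data matrix} $D=\A^*(y)$, picks $U_0\in\R^{d\times r}$ with $U_0U_0^\top=\T_r(D)$, and iterates
\begin{equation}\label{eq:gd}
U_{t+1}=U_t-\mu\nabla f(U_t),\qquad f(U)=\tfrac14|y-\A(UU^\top)|^2 .
\end{equation}
Our lower bounds allow a far more general second stage.

\begin{definition}\label{def:ref}
A \emph{leading frame} of $D$ is a matrix $V\in\R^{d\times r}$ whose columns are an orthonormal basis of an invariant subspace belonging to the $r$ largest eigenvalues of $D$. A \emph{refinement} is a map $\Psi(y,D,V)\in\R^{d\times r}$ that is continuous on its domain and satisfies $\Psi(y,D,VO)=\Psi(y,D,V)O$ for all orthogonal $O$. It \emph{fails at} $\Xs\in\X$ if, for some leading frame of the data matrix, $U=\Psi(y,D,V)$ is undefined or $\|\Xs-UU^\top\|\ge1$.
\end{definition}

Any finite number of steps of \eqref{eq:gd}, started at $V(V^\top DV)_+^{1/2}$, is a refinement, whatever the step sizes. So is any finite number of steps of the heavy ball method, scaled gradient descent or a damped Gauss--Newton method. A refinement may depend arbitrarily on $\A$, and its running time is unrestricted.

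\subsection{Main result for Gaussian measurements}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$, with the following property. Let $C\le r\le d/C$ and $\kappa\ge1$, and let $\A$ be Gaussian. Then the following holds with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item[(a)] If $m\ge(4+\varepsilon)\kappa^2r^2d$, then for all $\Xs\in\X$ and all $0<\mu\le c/\kappa$ the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:conv}
\|\Xs-U_tU_t^\top\|_F^2\le C(1-c\mu)^t\qquad\text{for all }t\ge0.
\end{equation}
\item[(b)] If $Crd\le m\le(4-\varepsilon)\kappa^2r^2d$, then every refinement fails at some $\Xs\in\X$. Moreover, for every $0<\mu\le c/\kappa$ there is $\Xs\in\X$ for which the iterates \eqref{eq:gd} satisfy
\[
\|\Xs-U_tU_t^\top\|_F\ge\tfrac12\qquad\text{for all }t\ge0.
\]
\end{enumerate}
In both parts, the data matrices concerned satisfy $\lambda_r(D)\ge c+\max_{i>r}|\lambda_i(D)|$.
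\end{theorem}

By the last sentence, the failure is not caused by a tie between eigenvalues. It also makes no difference whether eigenvalues are selected by value or, as in \cite{SZ}, by modulus. Throughout the range of part (b), nuclear norm minimization recovers all of $\X$.

\subsection{Other measurements and other initializations}

One might hope to escape Theorem~\ref{thm:main} by designing the measurements, or by replacing $\A^*$ with a better linear map $\mathcal B:\R^m\to\Sym^d$. Put $\Ll=\mathcal B\A$. Let $\Pi_0$ be the projection onto the traceless matrices, which have dimension $n_0=(d-1)(d+2)/2$. Define the average gain of $\Ll$ and its largest response to a rank-one input by
\[
\alpha=\frac{\tr(\Pi_0\Ll)}{n_0},\qquad
K=\max_{|w|=1}\big[\lambda_1(\Ll(ww^\top))-\lambda_d(\Ll(ww^\top))\big].
\]

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that the following holds. Let $2\le r\le d/2$ and $\kappa\ge1$. Let $\A$ and $\mathcal B$ be any linear maps with $\alpha\neq0$, and use the data matrix $D=\mathcal B(y)$. If
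\[
m<c\,(\alpha/K)^2\min\{\kappa^2r^2d,\ d^2\},
\]
then every refinement fails at some $\Xs\in\X$.
\end{theorem}

Suppose that $\mathcal B=\A^*$ and $\frac12\|Z\|_F^2\le|\A(Z)|^2\le\frac32\|Z\|_F^2$ for all $Z$ of rank at most two. Then $K\le3$ by Cauchy--Schwarz. Averaging over the rotations of one traceless rank-two matrix gives $\alpha\ge1/2$. Among these operators, the smallest sample size that permits uniform two-stage recovery therefore has order
\[
\min\{\kappa^2r^2d,\ d^2\}.
\]
It is attained by a Gaussian operator (Theorem~\ref{thm:k}(a) with $k=1$) or by observing every entry. Once $\kappa r\ge\sqrt d$, the number of measurements must be a constant fraction of the number of entries.

A second way out is a nonlinear initialization. Tu et al.\ \cite{Tu} first run projected gradient descent \cite{JMD} on the full matrix,
\begin{equation}\label{eq:svp}
X_0=0,\qquad D_{j+1}=X_j+\A^*(y-\A(X_j)),\qquad X_{j+1}=\T_r(D_{j+1}).
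\end{equation}
They obtain uniform recovery from $O(rd)$ measurements after $O(\log(2\kappa r))$ such steps. The spectral initialization is the case of one step. The next theorem gives the exact order for each fixed number of steps.

\begin{theorem}\label{thm:k}
For every $k\ge1$ there are $C,c>0$, depending only on $k$, with the following property. Let $\A$ be Gaussian and use $D_k$ from \eqref{eq:svp} as the data matrix. Then the following holds with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item[(a)] If $m\ge Crd(\kappa^2r)^{1/k}$, then \eqref{eq:conv} holds for all $\Xs\in\X$ and all $0<\mu\le c/\kappa$.
\item[(b)] If $C\le r\le d/C$ and $Crd\le m\le c\,rd(\kappa^2r)^{1/k}$, then every refinement fails at some $\Xs\in\X$.
\end{enumerate}
\end{theorem}

Part (a) is essentially the argument of \cite{Tu}, and the new statement is (b). In Theorems~\ref{thm:all} and~\ref{thm:k}, a method is required to succeed however ties between eigenvalues are resolved, including ties in \eqref{eq:svp}.

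\begin{remark}[Connection to other work]\leavevmode
\begin{itemize}
\item \textbf{Lower bounds on the initialization.} Our starting point is \cite[Theorem 3.1]{SZ}. There a low-rank matrix is aligned with the eigenvectors of $\A^*\A(uu^\top)$ to show that $\A^*\A$ deviates from the identity by $\sqrt{r^2d/m}$. We reuse this alignment in Section~\ref{sec:lower}. For matrix completion, \cite[Theorem 3.4]{CLY} shows that an accurate spectral estimator needs the factor $\kappa^2$. Neither result shows that the subsequent iteration fails.
\item \textbf{Hard instances.} Spurious local minima \cite{ZJSL} and exponentially slow escape from saddle points \cite{Du} are known for specially constructed operators or objectives. Our results concern typical operators, and indeed all well-conditioned ones.
\item \textbf{Sparse recovery.} Rauhut \cite{Rau} proved that thresholding needs quadratically many Fourier samples for uniform sparse recovery. There a wrong support is final, whereas here a second stage is free to move the subspace.
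\item \textbf{Topology.} Topological lower bounds for numerical algorithms go back to Smale \cite{Sm}. The sign change of an eigenvector along a loop is classical \cite{HLH}. We are not aware of an earlier use of these ideas for the sample complexity of two-stage methods.
\end{itemize}
\end{remark}

\section{Preliminaries}\label{sec:pre}

\subsection{The Restricted Isometry Property}

Put $\Hh=\A^*\A-\mathcal I$. The restricted isometry constant $\delta_s$ is the smallest number such that $|\ip{Z,\Hh(Z)}|\le\delta_s\|Z\|_F^2$ for all $Z$ of rank at most $s$. Polarization gives
\begin{equation}\label{eq:rip}
\|\Hh(Z)\|_{(s)}\le\delta_{s+s'}\|Z\|_F\qquad\text{if }\operatorname{rank}Z\le s'.
\end{equation}
For a Gaussian operator with $m\ge Csd$, we have with probability at least $1-e^{-d}$ that
\begin{equation}\label{eq:grip}
\delta_s\le C\sqrt{sd/m};
\end{equation}
see \cite[Lemma 2.2]{SZ}.

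\subsection{Perturbation bounds for truncations}

\begin{lemma}\label{lem:trunc}
\begin{enumerate}
\item[(i)] If $X\succeq0$ has rank at most $s$, then $\|\T_s(X+N)-X\|_F\le2\|N\|_{(2s)}$.
\end{enumerate}
Now let $P$ be a projector of rank $q$, let $Q=I-P$ and $\|N\|\le1/4$, and put $Y=\T_q(P+N)$.
\begin{enumerate}
\item[(ii)] We have $\|Y-P\|\le2\|N\|$ and $\|QY-QNP\|\le3\|N\|^2$.
\item[(iii)] For every $Z\in\Sym^d$, of any size,
\[
\|\T_q(P+N+Z)-Y\|_F\le3\|Z\|_{(2q)},\qquad
\|\T_{q+1}(P+N+Z)-Y\|_F\le4\|Z\|_{(2q)}+\|N\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $Y'$ is at least as close to $D$ as $X$ is, then $\|Y'-X\|_F^2\le2\ip{D-X,Y'-X}$. This gives (i).

Let $\Pi$ project onto the range of $Y$. By Weyl's inequality, $\|Y-\Pi\|$ and $\|P+N-Y\|$ are at most $\|N\|$. Hence $\|Y-P\|\le2\|N\|$ and $\|\Pi-P\|\le3\|N\|$. Since $QY=Q(P+N)\Pi=QN\Pi$, part (ii) follows.

Put $Y'=\T_q(P+N+Z)$. The matrix $P+N-Y$ is orthogonal to $Y$ and satisfies $P+N-Y\preceq\frac14(I-\Pi)$. Therefore
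\[
\|Y'-Y\|_F^2\le2\ip{Z,Y'-Y}+\tfrac12\ip{I-\Pi,Y'}.
\]
Also, $Y$ is a best rank-$q$ approximation of $Y+\frac34(I-\Pi)$, which gives $\frac32\ip{I-\Pi,Y'}\le\|Y'-Y\|_F^2$. This proves the first bound in (iii). Keeping one more eigenvalue adds a rank-one matrix of norm at most $\|N\|+\|Z\|$, which proves the second.
\end{proof}

\subsection{Convergence of gradient descent}

The next two lemmas are proved in Appendix~\ref{app:gd}. The second allows an initial angle arbitrarily close to a right angle, which is needed for the sharp constant.

\begin{lemma}\label{lem:descent}
There is an absolute constant $c>0$ such that the following holds. Let $\Xs\in\X$, $\delta_{4r}\le1/2$ and $R\ge1$. If $\|\Xs-U_tU_t^\top\|_F\le R$ and $\mu\le c/(R\kappa)$, then $f(U_{t+1})\le f(U_t)-\frac\mu2\|\nabla f(U_t)\|_F^2$.
\end{lemma}

\begin{lemma}\label{lem:gd}
For $\gamma\in(0,1)$ and $R\ge1$ there is $c>0$ such that the following holds. Let $\Xs\in\X$, let $P_\star$ project onto its range, and put $Q_\star=I-P_\star$. Assume that $\delta_{4r}\le c$, $\mu\le c/\kappa$, and
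\[
\|\Xs-U_0U_0^\top\|_F\le R,\qquad \sigma_{\min}(U_0)^2\ge\gamma,\qquad
\gamma|Q_\star v|\le|P_\star v|\ \text{ for all }v\in\operatorname{range}U_0 .
\]
Then $\|\Xs-U_tU_t^\top\|_F^2\le2R^2(1-c\mu)^t$ for all $t\ge0$.
\end{lemma}

\section{Proof ideas}\label{sec:ideas}

\subsection{A half turn that the initialization does not follow}

Let $J=e_1e_1^\top-e_2e_2^\top$ and $w_\theta=e_1\cos\theta+e_2\sin\theta$. Take $Y\in\mathcal X_{r-1,\kappa}$ with $Ye_1=Ye_2=0$, and consider the ground truths
\[
X(\theta)=Y+w_\theta w_\theta^\top\in\X,\qquad 0\le\theta\le\pi .
\]
They form a closed loop, but the eigenvector $w_\theta$ returns with the opposite sign. Suppose that the measurements of $Y$ add a spurious term $bJ$ to the data matrix. If $b>1/2$, the leading eigenvector of $w_\theta w_\theta^\top+bJ$ only oscillates around $e_1$ and returns with the same sign. No continuous map can reconcile these two behaviors.

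\begin{lemma}\label{lem:loop}
Let $0<\gamma\le1/2$, $b\ge1/2+\gamma$ and $k\ge1$. Suppose that, for every $\theta$, every data matrix $D=D_k$ that \eqref{eq:svp} can produce from $y_\theta=\A(X(\theta))$ satisfies
\[
\|D-X(\theta)-bJ\|\le\gamma/2 .
\]
Then every refinement fails at $X(\theta)$ for some $\theta$.
\end{lemma}

\begin{proof}
Put $\zeta=b+\frac12e^{2i\theta}$, so that $\operatorname{Re}\zeta\ge\gamma$. On the span of $e_1,e_2$, the matrix $X(\theta)+bJ$ has eigenvalues $\frac12\pm|\zeta|$. The larger one has the eigenvector $w_{\varphi(\theta)}$, where $\varphi=\frac12\arg\zeta\in(-\frac\pi4,\frac\pi4)$. The function $\varphi$ is continuous, and $\varphi(0)=\varphi(\pi)=0$.

Let $V_Y$ be an orthonormal basis of the range of $Y$ and put $Z_\theta=[V_Y,w_{\varphi(\theta)}]$. By Weyl's inequality, $\lambda_r(D)>\frac12>\lambda_{r+1}(D)$. Every unit vector $v$ in the range of $Z_\theta$ has $v^\top Dv>\frac12$. Hence the projection of $Z_\theta$ onto the leading $r$-dimensional eigenspace of $D$ has full rank. Its polar factor $V(\theta,D)$ is a leading frame. It is continuous in $(\theta,D)$, and $V(0,D)=V(\pi,D)$.

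The set $\mathcal C$ of possible pairs $(\theta,D)$ is connected. For $k=1$ it is the graph of a continuous function. In general, the possible tuples $(\theta,X_1,\dots,X_{j+1})$ form a compact set that projects onto the set of possible tuples $(\theta,X_1,\dots,X_j)$. Each fiber is the set of truncations of one matrix, so it is a point or a continuous image of a Grassmannian. A compact set with connected fibers over a connected base is connected, and the claim follows by induction.

We may assume that $\Psi$ is defined at all these inputs. Then
\[
h(\theta,D)=\det\big([V_Y,w_\theta]^\top\,\Psi(y_\theta,D,V(\theta,D))\big)
\]
is continuous on $\mathcal C$. Since $y_\pi=y_0$ and $w_\pi=-w_0$, we have $h(\pi,D)=-h(0,D)$, so $h$ has a zero. At that point some unit vector $v$ in the range of $X(\theta)$ satisfies $\Psi^\top v=0$. Thus $v^\top(X(\theta)-\Psi\Psi^\top)v\ge1$.
\end{proof}

\subsection{Creating the spurious term}

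Let $\A$ be Gaussian and fix $B$ with $\|B\|_F=1$. The vector $g=\sqrt m\,\A(B)$ is standard Gaussian and independent of the components of the $A_i$ orthogonal to $B$. Rotate $\R^m$ so that $g$ points along the first axis. This does not change $\A^*\A$. We may therefore realize the operator as
\begin{equation}\label{eq:dec}
\A^*\A(X)=\frac1m\ip{|g|B+W_1^\perp,X}\,(|g|B+W_1^\perp)+\frac1m\sum_{i=2}^m\ip{W_i^\perp,X}W_i^\perp .
\end{equation}
Here the $W_i$ are independent GOE matrices, independent of $g$, and $W^\perp=W-\ip{W,B}B$. In particular,
\begin{equation}\label{eq:HB}
\Hh(B)=\beta B+\frac{|g|}{m}W_1,\qquad \beta=\frac{|g|^2}m-1-\frac{|g|\ip{W_1,B}}m .
\end{equation}
For $m\ge d$ and any fixed $X$, it follows with probability at least $1-Ce^{-d}$ that
\begin{equation}\label{eq:fixed}
\|\Hh(X)\|\le C\sqrt{d/m}\,\|X\|_F .
\end{equation}

Now take $B=J/\sqrt2$. The top eigenvalues of $W_1$ are close to $\sqrt{2d}$. Aligning $Y$ with their eigenvectors makes $\ip{B,\Hh(Y)}=\ip{\Hh(B),Y}$ as large as $\kappa r\sqrt{2d/m}$. This gives $b\approx\kappa r\sqrt{d/m}$, while the rest of $\Hh(Y)$ is smaller by a factor $\sqrt r$. The condition $b>1/2$ then reads $m<4\kappa^2r^2d$.

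\section{Proof of the main results}\label{sec:proof}

In Sections~\ref{sec:lower} and~\ref{sec:upper} we put $\gamma=\varepsilon/20$, and we work on the event \eqref{eq:grip} with $s=4r$.

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

Put $B=J/\sqrt2$, $b=1/2+\gamma$, and
\[
\kappa'=\max\Big\{1,\sqrt{m/((4-\varepsilon)r^2d)}\Big\}\in[1,\kappa].
\]
Use the representation \eqref{eq:dec}. The compression of $W_1$ to $\{e_1,e_2\}^\perp$ is a GOE matrix of size $d-2$. Fix a small $\eta=\eta(\varepsilon)>0$ and let $r/d$ be small enough. By the semicircle law and Gaussian concentration, with probability at least $1-Ce^{-cd}$ its $r-1$ largest eigenvalues exceed $(1-\eta)\sqrt{2d}$ and its $r-1$ smallest are negative.

Let $P$ range over the projectors of rank $r-1$ on $\{e_1,e_2\}^\perp$. Then $\kappa'\ip{W_1,P}/\sqrt m$ takes a negative value, and also a value of at least
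\[
(1-\eta)\Big(1-\frac1r\Big)\sqrt{\frac2{4-\varepsilon}}\ \ge\ \frac{1+\varepsilon/10}{\sqrt2}=\sqrt2\,b .
\]
Rotating the top eigenvectors into the bottom ones, we find $Y=\kappa'P$, depending only on $W_1$, with $\ip{W_1,Y}=\sqrt{2m}\,b$.

Since $\ip{B,Y}=0$, the first term of \eqref{eq:dec} at $X=Y$ is
\[
\frac{|g|}{\sqrt m}\,bJ+\frac{\sqrt2\,b}{\sqrt m}W_1^\perp .
\]
It is within $C\sqrt{d/m}$ of $bJ$ in spectral norm, with probability at least $1-Ce^{-d}$. In the second term, $Y$ is independent of $W_2,\dots,W_m$. Removing the $B$-component of a matrix at most doubles its spectral norm. So \eqref{eq:fixed} shows that this term is within $C\kappa'\sqrt{rd/m}$ of $Y$. Finally, $\|\Hh(w_\theta w_\theta^\top)\|\le\delta_{4r}$ by \eqref{eq:rip}. For all $\theta$ we obtain, with an absolute constant $C_0$,
\[
\|\A^*\A(X(\theta))-X(\theta)-bJ\|\le C_0\kappa'\sqrt{\frac{rd}m}\le C_0\max\Big\{\sqrt{\frac{rd}m},\frac1{\sqrt r}\Big\}\le\frac\gamma2 .
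\]
By Lemma~\ref{lem:loop}, every refinement fails on this loop.

The eigenvalues of $X(\theta)+bJ$ are $\kappa'$, $\frac12\pm|\zeta|$ and $0$, with $\gamma\le|\zeta|\le1+\gamma$. Hence $\lambda_r(D)\ge\gamma+\max_{i>r}|\lambda_i(D)|$ along the loop.

It remains to find one $\theta$ that works for all iterations of \eqref{eq:gd}. Because of the eigenvalue gap, $U_tU_t^\top$ is a continuous function of $\theta$. The sets
\[
S_t=\big\{\theta\in[0,\pi]:\ |\A(X(\theta)-U_tU_t^\top)|^2\ge\tfrac12\big\}
\]
are therefore compact. They are nonempty, because the $t$-th iterate is a refinement and $\delta_{4r}\le1/2$. If $\theta\notin S_t$, the error has Frobenius norm at most $1$, and Lemma~\ref{lem:descent} gives $\theta\notin S_{t+1}$. The sets are thus nested and have a common point. At that point $\|X(\theta)-U_tU_t^\top\|_F^2\ge1/3$ for all $t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

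We first show that, with probability at least $1-Ce^{-d}$,
\begin{equation}\label{eq:two}
\sup_{X\in\X}\|\Hh(X)\|_{(2)}\le\frac{1-\gamma}{\sqrt2}.
\end{equation}
Fix $B$ of rank at most two with $\|B\|_F=1$, and use \eqref{eq:HB}. The function $\sup_{X\in\X}\ip{W_1,X}$ is $\kappa\sqrt r$-Lipschitz in $W_1$. Its mean is at most $\kappa r(\sqrt{2d}+1)$, since $\lambda_1(W_1)$ has mean at most $\sqrt{2d}$ and variance at most one \cite{DS}. Also $|\ip{B,X}|\le\sqrt2\kappa$. Fix $L\ge1$. With probability at least $1-Ce^{-Ld}$, both $|\beta|$ and $\big||g|/\sqrt m-1\big|$ are at most $C_L\sqrt{d/m}$, and
\[
\sup_{X\in\X}\ip{B,\Hh(X)}=\sup_{X\in\X}\ip{\Hh(B),X}\le\Big(1+\frac{C_L}{\sqrt r}\Big)\kappa r\sqrt{\frac{2d}m}.
\]
These matrices $B$ have an $\eta$-net of size at most $(C/\eta)^{Cd}$ \cite[Lemma 3.1]{CP}. Passing from the net to $\|\cdot\|_{(2)}$ costs a factor $(1-2\eta)^{-1}$, because $\|\cdot\|_{(4)}\le2\|\cdot\|_{(2)}$. By assumption, $\kappa r\sqrt{2d/m}\le(1-2\gamma)/\sqrt2$. We obtain \eqref{eq:two} by choosing first $\eta$ small, then $L$ large, and then $r$ large.

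Now let $\Xs\in\X$, $N=\Hh(\Xs)$ and $D=\Xs+N$. By \eqref{eq:two}, the two largest singular values of $N$ have sum at most $1-\gamma$. By Lidskii's theorem \cite{Bh}, the same bound holds for the sum of any two of the numbers $|\lambda_i(D)-\lambda_i(\Xs)|$. Hence
\[
\lambda_r(D)\ge\gamma+\max_{i>r}|\lambda_i(D)|,\qquad\text{and so}\qquad\sigma_{\min}(U_0)^2\ge\gamma .
\]
Let $a=(\lambda_1(N)+\lambda_d(N))/2$. Then $\|N-aI\|\le(1-\gamma)/2$ and $\lambda_r(D)-a\ge(1+\gamma)/2$. Write $DV=V\Lambda$ for the $r$ leading eigenpairs. From $Q_\star V(\Lambda-aI)=Q_\star(N-aI)V$ we get $\|Q_\star V\|\le1-\gamma$. Thus $|P_\star v|\ge\gamma|v|$ on the range of $U_0$.

Finally, Lemma~\ref{lem:trunc}(i) gives $\|\Xs-U_0U_0^\top\|_F\le2\delta_{4r}\kappa\sqrt r$, which is at most an absolute constant. Moreover $\delta_{4r}=O(r^{-1/2})$. Lemma~\ref{lem:gd} now yields \eqref{eq:conv}. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

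For a general operator we cannot exhibit a loop. Instead we assume that some refinement $\Psi$ never fails and derive constraints on $\Ll$.

We use one fact about Stiefel--Whitney classes \cite{MS,Hus}. Let $\ell$ be the tautological line bundle over $\R P^n$, and let $a$ generate $H^1(\R P^n;\mathbb Z/2)$. Suppose that $\xi$ has rank $n$ and $\xi\oplus\ell$ is stably trivial. Then the total class of $\xi$ is $(1+a)^{-1}$, and its top class is $a^n\ne0$. Pulling back to the projectivization of $\xi$ is injective on mod $2$ cohomology. Consequently:
\begin{quote}
(Z) Every continuous section of $\xi$ has a zero. So does every continuous section of the pullback of $\xi$ to its projectivization.
\end{quote}

Subtracting a multiple of $I$ from $D$ does not change its leading frames. We therefore write $\Ll$ for $\Pi_0\Ll$ from now on. Then $\Ll(X)$ is traceless, $\|\Ll(ww^\top)\|\le K$ for unit $w$, $\tr\Ll=\alpha n_0$, and $\operatorname{rank}\Ll\le m$.

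\paragraph{Step 1: the leading eigenspaces form a copy of the range bundle.}
Let $V_X$ be an orthonormal basis of the range of $X\in\X$. Since $\Psi$ does not fail, $V_X^\top\Psi(y,D,V)$ is invertible for every leading frame $V$.

Suppose that $\lambda_r(D)=\lambda_{r+1}(D)$. Then the last column of a leading frame of eigenvectors can be turned continuously into its negative, through leading frames. This reverses the sign of $\det(V_X^\top\Psi)$, which is impossible. So there are no ties, and the leading eigenspace $\Theta(X)$ is a vector bundle over $\X$. By equivariance, the map $Vz\mapsto V_XV_X^\top\Psi(y,D,V)z$ does not depend on the frame $V$. It is a bundle isomorphism from $\Theta(X)$ to $\operatorname{range}X$.

\paragraph{Step 2: the lower spectrum is flat.}
Let $P$ be a projector of rank $r-1$. Consider $X=\kappa P+ww^\top$, where the line through the unit vector $w\in\ker P$ runs over $\R P^{d-r}$. By Step 1, $\Theta$ is the sum of $\ell$ and a trivial bundle. So (Z) applies to $\Theta^\perp$.

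Given a unit vector $u$, its projection onto $\Theta^\perp$ is a section. Hence $u\in\Theta(X)$ for some $w$, and then $u^\top\Ll(X)u\ge\lambda_r(\Ll(X))$. By Weyl's inequality, $\kappa\,u^\top\Ll(P)u\ge\kappa\lambda_r(\Ll(P))-K$. Since $u$ was arbitrary,
\begin{equation}\label{eq:flat}
\lambda_r(\Ll(P))-\lambda_d(\Ll(P))\le K/\kappa .
\end{equation}
As $\Ll(P)$ is traceless, this also gives $\lambda_r(\Ll(P))\le K/\kappa$.

\paragraph{Step 3: positive eigenvalues.}
Fix a unit vector $u$, and let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $G_u=\Ll^*(uu^\top)$. We have $|\nu_i|\le K$, because $w^\top G_uw=u^\top\Ll(ww^\top)u$. Let $S$ be spanned by $r+1$ leading eigenvectors of $G_u$. For orthonormal $v,w\in S$, let $P$ project onto $S\cap\{v,w\}^\perp$, and put $X=\kappa P+ww^\top$.

The range of $X$ is $S\cap v^\perp$. These spaces form a bundle $\xi$ over $\R P^r$ with $\xi\oplus\ell$ trivial. The pairs of lines $(\R v,\R w)$ form its projectivization. By (Z) and Step 1, there is a pair for which $u\perp\Theta(X)$. For this pair $u^\top\Ll(X)u\le\lambda_r(\Ll(X))$. Weyl's inequality and Step 2 give
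\[
\nu_3+\dots+\nu_{r+1}\le\ip{G_u,P}=u^\top\Ll(P)u\le\lambda_r(\Ll(P))+K/\kappa\le2K/\kappa .
\]
Put $\eta=\frac2{\kappa(r-1)}+\frac{12}d$, so that $(r-1)\eta\le8$. We have shown, for every $u$, that
\begin{equation}\label{eq:pos}
\nu_{r+1}\le K\eta,\qquad \nu_1+\dots+\nu_{r-1}\le6K .
\end{equation}

\paragraph{Step 4: negative eigenvalues.}
By \eqref{eq:pos}, $\lambda_1(\Ll(P))\le6K$ for every projector $P$ of rank $r-1$. Since $\Ll(P)$ is traceless and $r\le d/2$, it follows that $\lambda_r(\Ll(P))\ge-12K(r-1)/d$. Now \eqref{eq:flat} gives $\ip{G_u,P}\ge-(r-1)K\eta$. Choosing $P$ on the bottom eigenvectors of $G_u$, we get
\begin{equation}\label{eq:neg}
\nu_{d-r+2}\ge-K\eta,\qquad \nu_{d-r+2}+\dots+\nu_d\ge-8K .
\end{equation}

\paragraph{Step 5: counting dimensions.}
By \eqref{eq:pos} and \eqref{eq:neg}, $|\nu_i|\le K\eta$ for $r+1\le i\le d-r+1$. The moduli of the remaining eigenvalues have sum at most $CK$. Therefore
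\[
\|G_u\|_F^2\le CK^2+dK^2\eta^2\le CK^2\Big(1+\frac d{\kappa^2r^2}\Big).
\]
For $u$ uniform on the sphere, $uu^\top-I/d$ has covariance $(1-1/d)\Pi_0/n_0$. As in the Welch bound \cite{We},
\[
\E\|G_u\|_F^2=\frac{1-1/d}{n_0}\|\Ll\|_{\mathrm{HS}}^2\ge\frac{1-1/d}{n_0}\cdot\frac{(\tr\Ll)^2}m\ge\frac{\alpha^2d^2}{4m}.
\]
Together, the two displays give $m\ge c(\alpha/K)^2\min\{\kappa^2r^2d,d^2\}$. \qed

\section{Discussions}\label{sec:disc}

For uniform recovery, the classical bound $\kappa^2r^2d$ is the true sample complexity of spectral initialization followed by local search. The independence assumption in \cite{SZ} is thus essential. The failing matrices depend on $\A$, and by \cite{SZ} they are rare once $m\gtrsim\kappa^2rd$. They can be avoided by methods outside Definition~\ref{def:ref}, such as randomly perturbed gradient descent \cite{Jin} or repeated eigendecompositions \cite{JMD,Tu}. Three questions remain open here.

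\paragraph{A growing number of projected steps:}
The constants in Theorem~\ref{thm:k} depend on $k$. The theorem shows that no bounded number of steps reaches $m\asymp rd$. It does not show that the logarithmic number used in \cite{Tu} is optimal.

\paragraph{Wider factors:}
If $U$ has more than $r$ columns, losing a direction of $\Xs$ is a condition of higher codimension, and a single loop no longer forces it. We do not know how the threshold depends on the width.

\paragraph{A fixed ground truth:}
Our lower bounds concern uniform recovery. They do not imply that $\kappa^2$ is necessary when $\Xs$ is independent of $\A$.

\appendix

\section{Proofs of the gradient descent lemmas}\label{app:gd}

Write $U=U_t$, $X=UU^\top$ and $E=\Xs-X$. Then $\nabla f(U)=-GU$ with $G=E+\Hh(E)$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We have $\|U\|^2\le2R\kappa$, $\|G\|\le2R$ and $\|GU\|_F\le2R\|U\|$. Let $U'$ lie on the segment from $U_t$ to $U_{t+1}$. Then $\|U'\|\le2\|U\|$ and $\|U'U'^\top-X\|_F\le12\mu R^2\kappa\le R$. The restricted isometry property gives
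\[
\nabla^2f(U')[Z,Z]=\tfrac12|\A(U'Z^\top+ZU'^\top)|^2-\ip{\A(\Xs-U'U'^\top),\A(ZZ^\top)}\le CR\kappa\|Z\|_F^2 .
\]
The claim follows from Taylor's formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
Put $s=\gamma^2/32$. We prove three statements by induction: $f(U_t)\le(1-c\mu)^tf(U_0)$; $\sigma_{\min}(U_t)^2\ge s$; and the range of $U_t$ lies in the cone $\gamma|Q_\star v|\le|P_\star v|$. The first statement implies the conclusion of the lemma, and in particular $\|E\|_F\le2R$.

The update factors as
\[
U_{t+1}=M\,U(I-\mu U^\top U),\qquad M=I+\mu(\Xs+\Hh(E))(I-\mu X)^{-1}.
\]
By the resolvent identity, $M=(I-\mu\Xs)^{-1}+\mu N$ with $\|N\|\le CR(\delta_{4r}+\mu\kappa)\le\gamma^2/8$. A unit vector $v$ in the cone has $|P_\star v|\ge\gamma/2$. Therefore
\[
\gamma|Q_\star Mv|\le|P_\star v|+\mu\|N\|\le(1+\mu)|P_\star v|-\mu\|N\|\le|P_\star Mv|,
\]
so the cone is preserved. Moreover $|Mv|\ge v^\top Mv\ge1+\mu\gamma^2/8=1+4\mu s$. The map $\sigma\mapsto\sigma(1-\mu\sigma^2)$ is increasing on $[0,\|U\|]$. Hence
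\[
\sigma_{\min}(U_{t+1})\ge(1+4\mu s)(1-\mu s)\sqrt s\ge\sqrt s .
\]

Let $V$, $V_\perp$ and $V_\star$ be orthonormal bases of the range of $U$, its complement, and the range of $\Xs$. The cone condition gives $\|(V_\star^\top V)^{-1}\|\le2/\gamma$. From
\[
V_\perp^\top EV_\perp=(V_\perp^\top EV)(V_\star^\top V)^{-1}V_\star^\top V_\perp
\]
we get $\|E\|_F\le(4/\gamma)\|EV\|_F$. Consequently,
\[
\|\nabla f(U)\|_F\ge\sqrt s\,\big(\|EV\|_F-\delta_{4r}\|E\|_F\big)\ge\frac{\gamma\sqrt s}8\|E\|_F .
\]
Since $f(U)\le\|E\|_F^2/2$, Lemma~\ref{lem:descent} gives $f(U_{t+1})\le(1-c\mu)f(U_t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:k}}\label{app:k}

In this appendix constants may depend on $k$, and $\delta=\sqrt{rd/m}$. The errors $E_j=\Xs-X_j$ of \eqref{eq:svp} satisfy $D_{j+1}=\Xs+\Hh(E_j)$.

For part (a), Lemma~\ref{lem:trunc}(i) and \eqref{eq:grip} give $\|E_k\|_F\le(2\delta_{4r})^k\kappa\sqrt r\le1/4$. Thus $\sigma_{\min}(U_0)^2\ge3/4$. Since $Q_\star X_k=-Q_\star E_k$, we have $|Q_\star v|\le|v|/3$ on the range of $U_0$. Lemma~\ref{lem:gd} applies with $\gamma=1/2$.

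For part (b), we may take $\delta$, $1/r$ and $r/d$ smaller than any constant depending on $k$. We look for a matrix $Y$ that creates the spurious term $bJ$ at step $k$ without disturbing the earlier steps too much.

\subsection{An auxiliary sequence}

Put $q=r-1$ and $B=J/\sqrt2$. Let $\Sym'\cong\Sym^{d-2}$ be the space of matrices that vanish on $e_1$ and $e_2$. Let $\A'$ be the restriction of $\A$ to $\Sym'$, and put $\Hh'=\A'^*\A'-\mathcal I$. For a projector $P\in\Sym'$ of rank $q$, define
\[
F_0=P,\qquad N_j=\Hh'(F_j),\qquad F_{j+1}=P-\T_q(P+N_j),
\]
with any measurable rule for ties. In the spirit of the virtual sequences of \cite{SZ}, these matrices are independent of $g=\sqrt m\,\A(B)$.

Let $\mathcal R$ be the event that $\A'$ satisfies \eqref{eq:grip} with $s=6kr$. On $\mathcal R$, Lemma~\ref{lem:trunc}(i) gives $\|F_j\|_F\le C\delta^j\sqrt r$. Call $P$ \emph{regular} if, for all $0\le j<k$,
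\begin{equation}\label{eq:reg}
\|N_j\|\le C_1\delta^{j+1},\qquad
\dist\big(F_j,\operatorname{span}(F_0,\dots,F_{j-1})\big)\ge c_1\delta^j\sqrt r .
\end{equation}

\begin{lemma}\label{lem:reg}
For suitable $C_1,c_1>0$ and each fixed $P$, with probability at least $1-Ce^{-cd}$ the event $\mathcal R$ holds and $P$ is regular.
\end{lemma}

\begin{proof}
We work in $\Sym'$ and write $Q=I-P$.

\emph{First inequality.} We use induction on $j$. Let $\mathcal G\subset\mathcal R$ be the event that the inequality holds for all $i<j$. By induction, $\mathcal G$ has probability at least $1/2$. Take two operators in $\mathcal G$ at Hilbert--Schmidt distance $\Delta$, and mark the second sequence by a tilde. By \eqref{eq:rip} and Lemma~\ref{lem:trunc}(iii),
\begin{align*}
\|N_i-\tilde N_i\|_{(2q)}&\le C\delta\|F_i-\tilde F_i\|_F+C\Delta\|\tilde F_i\|_F&&(i\le j),\\
\|F_{i+1}-\tilde F_{i+1}\|_F&\le3\|N_i-\tilde N_i\|_{(2q)}&&(i<j).
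\end{align*}
Hence $\|N_j-\tilde N_j\|\le C\delta^j\sqrt r\,\Delta$.

For a unit vector $v$, extend $v^\top N_jv$ from $\mathcal G$ to all operators with the same Lipschitz constant. The entries of $\A'$ in orthonormal bases are independent Gaussians of variance $1/m$. Apply Gaussian concentration and take a union bound over a $1/4$-net of vectors $v$. Outside an event of probability $e^{-d}$, this gives on $\mathcal G$
\[
\|N_j-\bar N\|\le C\delta^j\sqrt{rd/m}=C\delta^{j+1},\qquad \bar N=\E[N_j\mid\mathcal G].
\]
By rotation invariance, $\bar N$ is a linear combination of $P$ and $Q$. Both have rank at least $q$. So $\sqrt q\,\|\bar N\|\le\|\bar N\|_{(q)}\le C\delta^{j+1}\sqrt r$, by \eqref{eq:rip} and Jensen's inequality. This completes the induction.

\emph{Second inequality.} The case $j=0$ is clear. Put $\rho_j=\A'(F_j)$ and $\mathcal V_j=\operatorname{span}(F_0,\dots,F_j)$. Reveal $\rho_0,\A'^*\rho_0,\rho_1,\dots,\rho_j$ in this order. Each query is determined by the previous answers. By Gaussian conditioning, as in \cite{BM}, the unrevealed block of $\A'$ keeps its original law. Thus, modulo $\mathcal V_j$, the matrix $N_j=\A'^*\rho_j-F_j$ is a known matrix plus $\iota_jW/\sqrt m$. Here $W$ is an independent GOE matrix and
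\[
\iota_j=\dist\big(\rho_j,\operatorname{span}(\rho_0,\dots,\rho_{j-1})\big).
\]
The block $QWP$ has $q(d-2-q)\ge rd/8$ independent Gaussian coordinates, and $\dim\mathcal V_j\le k$. A shift can only decrease the Gaussian measure of a centered ball. So, with probability at least $1-e^{-cd}$,
\[
\dist(QN_jP,\ Q\mathcal V_jP)\ge c\delta\iota_j .
\]
On $\mathcal R$ we have $\iota_j\ge\frac12\dist(F_j,\mathcal V_{j-1})\ge c\delta^j\sqrt r$, by induction. Lemma~\ref{lem:trunc}(ii) gives $\|QF_{j+1}P+QN_jP\|_F\le C\delta^{2j+2}\sqrt r$. For small $\delta$ we conclude that $\dist(F_{j+1},\mathcal V_j)\ge c\delta^{j+1}\sqrt r$.
\end{proof}

By Fubini's theorem and Markov's inequality, with probability at least $1-Ce^{-cd}$ the event $\mathcal R$ holds and the regular projectors have Haar measure at least $1/2$. Fix such an operator $\A'$. For regular $P$, let $R(P)\in\R^{m\times k}$ have the columns $\A'(F_j)/(\delta^j\sqrt r)$, for $0\le j<k$. By \eqref{eq:reg} and the restricted isometry property, its singular values lie in $[c,C]$.

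\subsection{Selecting the projector}

Let $\mathbf e$ be the last standard basis vector of $\R^k$. The next proof combines a crude second moment bound with concentration, a device that goes back to Frieze \cite{Fr}.

\begin{lemma}\label{lem:select}
For every $\tau\in(0,1)$ there is $c_\tau>0$ with the following property. Suppose that $\delta\le c_\tau$, $r/d\le c_\tau$ and $\sqrt d/c_\tau\le z\le c_\tau\sqrt{rd}$. Then, with probability at least $1-e^{-d}$ over $g$, some regular $P$ satisfies $|R(P)^\top g-z\mathbf e|\le\tau z$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$, and assume that $\delta\le\eta$ and $\sqrt{r/d}\le\eta$. Draw $P$ and $\tilde P$ independently from Haar measure conditioned on regularity. We claim that
\begin{equation}\label{eq:orth}
\mathbb P\big(\|R(P)^\top R(\tilde P)\|>C\eta\big)\le Ce^{-\eta^2rd}.
\end{equation}
Lemma~\ref{lem:trunc}(ii) gives $\|F_i\|\le C\delta^i$ and $\|\tilde Q\tilde F_j\tilde Q\|_F\le C\delta^{j+1}\sqrt r$. Under Haar measure, the function $\tilde P\mapsto\|F_i\tilde P\|_F$ has mean at most $C\sqrt{r/d}\,\|F_i\|_F$, and it is $\|F_i\|$-Lipschitz. By concentration on the orthogonal group \cite{Me}, it exceeds its mean by $t\|F_i\|$ with probability at most $e^{-cdt^2}$. Take $t=C\eta\sqrt r$. Conditioning on regularity at most doubles the probability. Outside the exceptional events,
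\[
|\ip{F_i,\tilde F_j}|\le2\|F_i\tilde P\|_F\|\tilde F_j\|_F+\|F_i\|_F\|\tilde Q\tilde F_j\tilde Q\|_F\le C\eta\,\delta^{i+j}r .
\]
By \eqref{eq:rip}, applying $\A'$ changes this inner product by at most $C\delta^{i+j+1}r$. This proves \eqref{eq:orth}.

Put $v(P)=zR(R^\top R)^{-1}\mathbf e$ with $R=R(P)$. Then $R^\top v=z\mathbf e$ and $|v|\le Cz$. The law of $g+v(P)$ has a density with respect to the law of $g$. The second moment of this density is
\[
\E\exp\ip{v(P),v(\tilde P)}\le e^{C\eta z^2}+Ce^{Cz^2-\eta^2rd}\le Ce^{C\eta z^2},
\]
provided that $c_\tau$ is small in terms of $\eta$.

Let $S$ be the set of $x\in\R^m$ such that $|R(P)^\top x-z\mathbf e|\le C_2$ for some regular $P$. For large $C_2$, Markov's inequality shows that $g+v(P)\in S$ with probability at least $1/2$. By Cauchy--Schwarz, $\mathbb P(g\in S)\ge ce^{-C\eta z^2}$. Gaussian concentration for the $1$-Lipschitz function $\dist(\cdot,S)$ now gives
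\[
\dist(g,S)\le C(\sqrt\eta\,z+\sqrt d)
\]
with probability at least $1-e^{-d}$. Since $\|R(P)\|\le C$, the lemma follows by choosing first $\eta$ and then $c_\tau$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}(b)}

Let $\tau\le1/2$ be a small constant, to be fixed below. Put
\[
\omega=\max\Big\{\delta^k,\frac3{c_\tau\sqrt r}\Big\},\qquad \kappa'=\omega\delta^{-k},\qquad z=\frac{3\sqrt d}\omega .
\]
The assumption $m\le c\,rd(\kappa^2r)^{1/k}$ says that $\kappa\delta^k\sqrt r\ge c^{-k/2}$. So $1\le\kappa'\le\kappa$ if $c$ is small. For small $\delta$ and large $r$ we have $\omega\le\min\{\tau,c_\tau\}$. Then $z$ lies in the range of Lemma~\ref{lem:select}. Choose $P$ from that lemma, measurably in $(\A',g)$, and put $Y=\kappa'P$.

Decompose
\[
\Hh(\kappa'F_j)=\kappa'N_j+p_jB+O_j,
\]
where $O_j$ is orthogonal to $\Sym'$ and to $B$. The coefficients are
\[
p_j=\ip{\A(B),\A'(\kappa'F_j)}=\kappa'\delta^{j+1}\,\frac{(R(P)^\top g)_j}{\sqrt d},\qquad 0\le j<k .
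\]
By the choice of $P$,
\[
p_{k-1}\ge\tfrac32,\qquad |p_j|\le3\tau\delta^{j+1-k}\quad\text{for }j<k-1 .
\]
The orthogonal complement of $\Sym'\oplus\R B$ has dimension at most $2d$. The restriction of $\A$ to it is independent of $(\A',g)$. So, with probability at least $1-Ce^{-d}$, we have for all $j<k$
\[
\|O_j\|_F\le C\sqrt{d/m}\,|\A'(\kappa'F_j)|\le C\kappa'\delta^{j+1}.
\]
We also assume that $\A$ satisfies \eqref{eq:grip} with $s=6r$.

Now run \eqref{eq:svp} on $X(\theta)=Y+w_\theta w_\theta^\top$, resolving ties in any way. Put $\epsilon_j=\|E_j-\kappa'F_j\|_F$, so that $\epsilon_0=1$. We have
\begin{equation}\label{eq:cmp}
D_{j+1}=\kappa'(P+N_j)+\big[w_\theta w_\theta^\top+p_jB+O_j+\Hh(E_j-\kappa'F_j)\big].
\end{equation}
Apply Lemma~\ref{lem:trunc}(iii), rescaled by $\kappa'$, with the bracket as $Z$. This gives
\[
\epsilon_{j+1}\le C\big(1+|p_j|+\kappa'\delta^{j+1}+\delta\epsilon_j\big).
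\]
Put $x_j=\delta^{k-j}\epsilon_j$. Then $x_0\le\delta$, and $x_{j+1}\le C(\delta+\tau+\omega+x_j)$ for $j\le k-2$. Hence $\delta\epsilon_{k-1}\le C(\delta+\tau+\omega)$. Using \eqref{eq:cmp} once more with $j=k-1$, we obtain
\[
\|D_k-X(\theta)-p_{k-1}B\|\le C(\delta+\tau+\omega),
\]
where $C$ does not depend on $\tau$. For small $\tau$ and $\delta$, the right side is at most $1/4$. Lemma~\ref{lem:loop} applies with $\gamma=1/2$ and $b=p_{k-1}/\sqrt2\ge1$. So every refinement fails at some $X(\theta)$. \qed

\end{document}
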